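# Low-Rank Kernel Learning with Subquadratic Bregman Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulis, Sustik and Dhillon (2009) showed that a Bregman projection of a rank-$r$ kernel matrix, in the LogDet or the von Neumann divergence, takes $O(r^2)$ operations. We lower the amortized cost for both divergences. Let $\omega\le 9/4$ be the exponent of matrix multiplication. A projection costs $r^{\omega-1+o(1)}$ for any prescribed sequence of constraints. In a suitable cyclic order, it costs $r^{\omega-2+o(1)}$ when a constant fraction of all pairs of points is constrained, and $O(1)$ when a constant fraction of all triples is. The LogDet projections are exact. The von Neumann projections cost an additional polylogarithmic factor, need polylogarithmic precision, and do not require a positive definite feasible point. For LogDet we prove unconditional lower bounds with the same exponents $\omega-1$ and $\omega-2$, the latter for the order that we use.

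**Keywords:** kernel learning, Bregman projections, matrix exponential, fast matrix multiplication, algebraic complexity

## 1. Introduction

Supervision for kernel and metric learning often consists of many small statements: two points are close, or one point is nearer to a second than to a third. Bregman's method suits such data because it enforces one statement at a time. Each step, however, changes every entry of the matrix being learned, and the cost of that change limits the number of constraints that can be used.

Kulis et al. (2009) reduced this cost to $O(r^2)$ for kernels of rank $r$. They update a Cholesky factor for the LogDet divergence and an eigendecomposition for the von Neumann divergence. No method that rewrites a dense factorization after every step can be faster.

In this paper we perform the projections without forming most of the iterates. We show that a von Neumann projection is determined, to high accuracy, by a few entries of logarithmically many *resolvents* of the logarithm of the iterate. A LogDet projection needs a single resolvent. Resolvent updates can be postponed and applied in batches, and constraints that share points can share most of this work. The resulting amortized costs per LogDet projection are as follows (Theorem 8).

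| Constraints | Kulis et al. | This paper, classical multiplication | This paper, $\omega\le 9/4$ |
|---|---|---|---|
| any prescribed sequence | $O(r^2)$ | $O(r^2)$ | $r^{5/4+o(1)}$ |
| dense set of pairs | $O(r^2)$ | $O(r)$ | $r^{1/4+o(1)}$ |
| dense set of triples | $O(r^2)$ | $O(\log r)$ | $O(1)$ |

For the von Neumann divergence, a cost $\gamma$ in the last two columns becomes $O(\gamma L+L^2)$. Here $L$ is logarithmic in the inverse tolerance, the norm of the input and the optimal value. We also bound the number of cycles that the von Neumann algorithm needs.

Finally, we show that a LogDet cycle contains many independent matrix products. The exponent of an exact LogDet projection in a prescribed sequence is therefore precisely $\omega-1$, whatever the value of $\omega$ (Theorem 12).

## 2. Background and Related Work

We draw on work on projection methods and on dynamic linear algebra.

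### 2.1 Projection Methods

Tsuda et al. (2005) learned kernels in the von Neumann divergence at cubic cost per step. The quadratic method of Kulis et al. (2009) combines the fast multipole method with a root finder, so it too works to a tolerance. Sustik and Dhillon (2012) improved the root finder, but the cost remains quadratic. Quadratic LogDet updates also underlie information-theoretic metric learning (Davis et al., 2007) and iterative proportional scaling (Højsgaard and Lauritzen, 2021).

Other work concerns which constraints to visit (Matsuzawa et al., 2016; Sonthalia and Gilbert, 2020) or convergence (Luo and Tseng, 1992; Ji, 2022; Peyré, 2026). We know of no earlier subquadratic bound for high-accuracy von Neumann projections.

### 2.2 Postponed Updates

The inverse of an $r\times r$ matrix can be maintained in $r^{\omega-1+o(1)}$ time per update when the updates are known in advance (Sankowski and Mucha, 2010; van den Brand et al., 2019, 2023). The LogDet bound in the first row of the table is an application of that technique, and we claim no new idea for it. Our recursion over pairs is the one Harvey (2009) introduced for matchings, extended here to low rank, arbitrary density and larger tuples.

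Beckermann et al. (2018) analyze a single low-rank update of a matrix function through resolvents. The quadrature that we use for the exponential follows Trefethen et al. (2006).

Our contributions are the von Neumann algorithm, the density-dependent bounds for both divergences, and the lower bounds. The lower bounds we know for long sequences of updates with look-ahead are conditional; see van den Brand et al. (2023).

## 3. Optimization Framework

This section fixes the problem, the cost model and the meaning of an inexact projection.

### 3.1 Problem Description

The two divergences on $r\times r$ matrices are
$$D_{\ell d}(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-r,\qquad D_{vN}(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y).$$
We write $D$ for either one and $\phi$ for its generating function. Kulis et al. (2009, Section 4) reduce learning an $n\times n$ kernel of rank $r$ to learning $X$ in $K=GXG^T$, where $G$ is a fixed $n\times r$ matrix. The starting matrix $X_0$ is the identity for LogDet, and the diagonal matrix of nonzero eigenvalues of the input kernel for von Neumann.

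Let $G_S$ consist of the rows of $G$ indexed by $S$. Our problem is
$$\text{minimize } D(X,X_0)\quad\text{subject to}\quad \operatorname{tr}(A_iX)\le b_i\ \ (1\le i\le c),\quad X\succeq0, \tag{1}$$
where
$$A_i=G_{S_i}^TC_iG_{S_i}\neq0,\qquad |S_i|\le q,$$
each $C_i$ is symmetric, and $q$ is a constant. Some constraints may be equalities. Distance constraints $K_{jj}+K_{ll}-2K_{jl}\le b$ and similarity constraints $K_{jl}\le b$ have $q=2$. Comparisons of two distances have $q=3$ or $4$.

All these examples have $\operatorname{rank}C_i\le2$, which we assume for LogDet. Our algorithms accept any $G$ with $n\ge r$, so a general constraint $z^TKz\le b$ is covered by appending the row $z^TG$.

We assume that (1) has a finite optimal value $D^*$, attained at $X^*$. For von Neumann, $X^*$ may be singular. For that divergence we also scale the constraints so that each $A_i$ has trace norm at most one. It suffices to divide by $\sum_{j,l}|(C_i)_{jl}|\,\|g_j\|\|g_l\|$, where $g_j$ is row $j$ of $G$. For matrices, $\|\cdot\|$ is the spectral norm.

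We count arithmetic operations, square roots and comparisons. Fix $\tau\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\tau)$ operations. They can then be inverted at the same cost (Bunch and Hopcroft, 1974). Every $\tau>\omega$ qualifies, and $\omega\le9/4$ (OpenAI, 2026; Li, 2026).

### 3.2 Bregman Projections

Put $H=\nabla\phi(X)$, which is $-X^{-1}$ for LogDet and $\log X$ for von Neumann. Bregman's method starts from $\nu=0$ and maintains $H=H_0-\sum_i\nu_iA_i$. A step on constraint $i$ performs
$$H\leftarrow H+\alpha A_i,\qquad \nu_i\leftarrow\nu_i-\alpha,\qquad \alpha\le u,$$
where $u=\nu_i$ for an inequality and $u=\infty$ for an equality. Let $X(\alpha)$ be the resulting matrix and let $f(\alpha)=\operatorname{tr}(A_iX(\alpha))-b_i$. The function $f$ is strictly increasing.

**Definition 1** *A step $\alpha\le u$ is an $\varepsilon$-projection if (i) $f(\alpha)\le\varepsilon$; (ii) $f(\alpha)\ge-\varepsilon$ or $\alpha=u$; and (iii) $-\alpha f(\alpha)\ge\varepsilon|\alpha|/8$.*

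A $0$-projection is the exact projection, with dual correction, used by Kulis et al. Conditions (i) and (ii) say that an $\varepsilon$-projection is exact for a right-hand side within $\varepsilon$ of $b_i$. Condition (iii) makes it stop slightly short of the root.

We use the classical potential for this method (Bregman, 1967). With $s_i=b_i-\operatorname{tr}(A_iX^*)$, let
$$\Phi=D(X^*,X)+\nu^Ts.$$
Both terms are nonnegative, and initially $\Phi=D^*$.

**Lemma 2** *A step $\alpha\le u$ decreases $\Phi$ by $D(X(\alpha),X)-\alpha f(\alpha)$. For the von Neumann divergence, every iterate reached by steps with $\alpha f(\alpha)\le0$ satisfies $\|X\|\le5(\|X_0\|+D^*)$.*

**Proof** Write $X'=X(\alpha)$. The three-point identity gives
$$D(X^*,X)-D(X^*,X')=D(X',X)+\alpha\operatorname{tr}(A_i(X^*-X')).$$
Adding $\alpha s_i$ proves the first claim. Under the hypothesis of the second claim, it follows that $D(X^*,X)\le D^*$.

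If $Y$ and $X$ have eigenpairs $(y_j,v_j)$ and $(\theta_l,u_l)$, then
$$D_{vN}(Y,X)=\sum_{j,l}(v_j^Tu_l)^2D_{vN}(y_j,\theta_l) \tag{2}$$
(Kulis et al., 2009, Theorem 6). The weights form a doubly stochastic matrix. Hence each eigenvalue of either matrix belongs to a pair with $D_{vN}(y_j,\theta_l)\le D_{vN}(Y,X)$.

Applying $\log x\le x-1$ to $x=\sqrt{\theta/y}$ shows that $D_{vN}(y,\theta)\ge(\sqrt y-\sqrt\theta)^2$. So $\|X\|^{1/2}$ and $\|Y\|^{1/2}$ differ by at most $D_{vN}(Y,X)^{1/2}$. Using this twice with $Y=X^*$ gives $\|X\|^{1/2}\le\|X_0\|^{1/2}+2\sqrt{D^*}$. The Cauchy–Schwarz inequality finishes the proof. ■

## 4. Bregman Projections from Resolvents

For a set $S$ of points and a complex number $\zeta$ outside the spectrum of $H$, define
$$W_\zeta(S)=G_S(\zeta I-H)^{-1}G_S^T.$$
We show that these small matrices can be updated without reference to $H$, and that a fixed set $Z$ of poles $\zeta$ suffices for all projections.

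**Lemma 3** *Let $S'\subseteq S$ and $H^+=H+G_{S'}^T\Delta G_{S'}$, and let $\zeta$ be an eigenvalue of neither $H$ nor $H^+$. Then $W=W_\zeta(S)$ changes to*
$$W^+=W+W_{SS'}(I-\Delta W_{S'S'})^{-1}\Delta W_{S'S}. \tag{3}$$
*If $S'=S$, this is $W^+=W(I-\Delta W)^{-1}$.*

**Proof** The inverse exists because $\det(\zeta I-H^+)=\det(\zeta I-H)\det(I-\Delta W_{S'S'})$. The two resolvents satisfy $R^+=R+R^+G_{S'}^T\Delta G_{S'}R$. Multiplying on the right by $G_{S'}^T$ gives $R^+G_{S'}^T=RG_{S'}^T(I-\Delta W_{S'S'})^{-1}$. Substitute this back and multiply by $G_S$ and $G_S^T$. ■

For the rest of this section we fix a constraint and drop its index.

### 4.1 LogDet Divergence

Here $X=(0\cdot I-H)^{-1}$, so we take $Z=\{0\}$.

**Lemma 4** *The exact LogDet projection can be computed from $W=W_0(S)$ in $O(1)$ operations.*

**Proof** The nonzero eigenvalues $\lambda$ of $CW$ are those of $X^{1/2}AX^{1/2}$. There are at most two, and they are determined by $\operatorname{tr}(CW)$ and $\operatorname{tr}((CW)^2)$. We have $X(\alpha)\succ0$ exactly when all the numbers $1-\alpha\lambda$ are positive. On that interval, Lemma 3 gives
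$$f(\alpha)=\sum_\lambda\frac{\lambda}{1-\alpha\lambda}-b .$$
The projection exists, because $f$ is the derivative of $\Phi$ along the step and $D(X^*,X(\alpha))\to\infty$ at both ends of the interval. It is the smaller of $u$ and the root of $f$, or $u$ if there is no root. Finding the root requires at most a quadratic equation. ■

For $A=zz^T$ this recovers the formula $\alpha=\min(u,1/p-1/b)$, with $p=z^TXz$, of Kulis et al.

### 4.2 Von Neumann Divergence

The eigenvalues of $H=\log X$ can be very negative, so we need an approximation of the exponential that holds on a half-line. Appendix A proves the following.

**Lemma 5** *For an integer $L\ge1$ and $|j|\le4L$, let $\zeta_j=L(1+\mathrm ij/2L)^2$ and $w_j=e^{\zeta_j}(1+\mathrm ij/2L)/2\pi$. Then for all $x\le0$,*
$$\Big|e^x-\sum_{|j|\le4L}\frac{w_j}{\zeta_j-x}\Big|\le e^{-L}.$$

The algorithm is given a tolerance $\varepsilon\in(0,1]$ and a bound
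$$\kappa\ge2+5(\|X_0\|+D^*).$$
Any feasible matrix supplies such a bound. For example, in problem (5) of Kulis et al. the zero matrix is feasible, so $D^*\le\operatorname{tr}X_0$. Set
$$L=\lceil\log(16e\kappa/\varepsilon)\rceil,\qquad \Lambda=1+\log\kappa,\qquad Z=\{\Lambda\}\cup\{\Lambda+\zeta_j:|j|\le4L\}.$$
These numbers, the weights $w_j$ and the diagonal matrix $H_0$ are computed once.

By Lemma 2, iterates reached by $\varepsilon$-projections satisfy $H\preceq(\Lambda-1)I$. Since $\operatorname{Im}\zeta_j=j$ and $\zeta_0=L$, every pole is at distance at least one from the spectrum of $H$. The extra pole $\Lambda$ serves to detect trial steps that leave the region where the approximation holds.

**Lemma 6** *Suppose the current iterate was reached by $\varepsilon$-projections. Then an $\varepsilon$-projection can be computed from the matrices $W_\zeta(S)$, $\zeta\in Z$, in $O(L^2)$ operations.*

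**Proof** Let $J=\{\alpha:H+\alpha A\prec\Lambda I\}$ and $R=(\Lambda I-H)^{-1}\succ0$. The matrices $R^{1/2}AR^{1/2}$ and $CW_\Lambda$ have the same nonzero eigenvalues. So $\alpha\in J$ exactly when the eigenvalues of $I-\alpha CW_\Lambda$, which are real, are all positive. This holds exactly when their elementary symmetric functions are all positive, which we can test in $O(1)$ operations.

For $\alpha\in J$ we can evaluate the real number
$$\tilde f(\alpha)=e\kappa\sum_jw_j\operatorname{tr}\big(CW_{\Lambda+\zeta_j}(I-\alpha CW_{\Lambda+\zeta_j})^{-1}\big)-b$$
in $O(L)$ operations. Apply Lemma 5 to the eigenvalues of $H+\alpha A-\Lambda I$. With Lemma 3 and the bound on the trace norm of $A$, this gives $|\tilde f-f|\le e\kappa e^{-L}\le\varepsilon/16$. Below we use only $|\tilde f-f|\le\varepsilon/8$.

If $|\tilde f(0)|\le3\varepsilon/4$, return $\alpha=0$. Otherwise let $\sigma=-\operatorname{sign}\tilde f(0)$. For $a\ge0$, put $g(a)=-\sigma f(\sigma a)$ and $\tilde g(a)=-\sigma\tilde f(\sigma a)$. Call $a$

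- *long* if $\sigma a\notin J$ or $\tilde g(a)<\varepsilon/4$;
- *short* if $\sigma a\in J$ and $\tilde g(a)>3\varepsilon/4$;
- *good* otherwise.

Thus $0$ is short. If $a$ is not long, then $g(a)\ge\varepsilon/8$, so $\alpha=\sigma a$ satisfies (iii). If $a$ is good, then also $|f(\sigma a)|\le7\varepsilon/8$, so $\sigma a$ is an $\varepsilon$-projection provided that $\sigma a\le u$.

If $\sigma=1$ and $u$ is finite and not long, return $\alpha=u$. This is valid because $f(u)<0$. Otherwise put $\bar a=8\kappa/\varepsilon$ if $\sigma=-1$, and $\bar a=\min(u,8\kappa/\varepsilon)$ if $\sigma=1$. Every $a\in[0,\bar a]$ has $\sigma a\le u$. Moreover $\bar a$ is long. If it were not, it would equal $8\kappa/\varepsilon$, and by Lemma 2 the step $\sigma\bar a$ would decrease $\Phi$ by at least $\kappa>D^*$.

Now bisect $[0,\bar a]$, keeping the left end short and the right end long, until a midpoint is good. To bound the number of steps, let $a\le\bar a$ be short and let $0\le a'-a\le\varepsilon/(4e\kappa)$. Lemma 2 applies to the step $\sigma a$, so $H+\sigma aA\preceq(\Lambda-1)I$. Hence $H+\sigma a'A\preceq(\Lambda-\frac12)I$.

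The identity $e^{P}-e^{Q}=\int_0^1e^{tP}(P-Q)e^{(1-t)Q}dt$ gives
$$\|e^P-e^Q\|\le e^{\mu}\|P-Q\|\quad\text{whenever }P,Q\preceq\mu I. \tag{4}$$
Therefore $g(a')>5\varepsilon/8-\varepsilon/4=3\varepsilon/8$, and $a'$ is not long. The interval thus always has length greater than $\varepsilon/(4e\kappa)$, so the search ends after $O(\log(2\kappa/\varepsilon))=O(L)$ evaluations. ■

## 5. Algorithms

We now arrange the projections so that large resolvents are rarely updated. One procedure serves both divergences.

### 5.1 Recursive Updates

Represent the sequence of constraints as the leaves, from left to right, of an ordered forest. For a node $v$, let $S_v$ be the union of the sets $S_i$ below it.

---

**Algorithm 1** SWEEP$(v,(W_\zeta)_{\zeta\in Z})$.

**Input:** a node $v$ and the matrices $W_\zeta=W_\zeta(S_v)$ of the current iterate.

**Output:** $\Delta$ such that the projections below $v$ add $G_{S_v}^T\Delta G_{S_v}$ to $H$.

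1. If $v$ is a leaf with constraint $i$, compute $\alpha$ by Lemma 4 or 6, set $\nu_i\leftarrow\nu_i-\alpha$, and return $\alpha C_i$.
2. Set $\Delta=0$.
3. For each child $v'$ of $v$, in order:
   - call SWEEP on $v'$ and the submatrices indexed by $S_{v'}$, obtaining $\Delta'$;
   - update each $W_\zeta$ by (3), using $S_{v'}$ and $\Delta'$;
   - add $\Delta'$ to the corresponding submatrix of $\Delta$.
4. Return $\Delta$.

**Algorithm 2** One pass through the constraints.

For each root $v$, in order, compute all $W_\zeta(S_v)$ from $H$, obtain $\Delta$ from SWEEP, and set $H\leftarrow H+G_{S_v}^T\Delta G_{S_v}$.

---

**Lemma 7** *Algorithm 2 performs one projection per leaf, in order. These are exact for LogDet and are $\varepsilon$-projections for von Neumann. Suppose there are $N$ roots, each with $|S_v|=O(r)$, and each node has $O(1)$ children. Then the cost, apart from computing the parameters $\alpha$, is*
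$$O\Big(|Z|\Big(Nr^\tau+\sum_v|S_v|^\tau\Big)\Big).$$

**Proof** We claim that every call receives the matrices belonging to the iterate produced by all earlier leaves. At a root this holds by construction. If it holds for one child, then by induction that child performs valid projections and returns their total. No pole is an eigenvalue of the resulting $H$, so Lemma 3 gives the claim for the next child.

For each pole, a root needs $O(1)$ products and inverses of order $O(r)$, and a node $v$ needs $O(1)$ of order at most $|S_v|$. ■

### 5.2 Ordering the Constraints

The cost of a node depends on its number of points, which can be far smaller than its number of constraints. We exploit this with the recursive order often called Morton order.

Number the points from $0$ to $n-1$. Write each $S_i$ as a nondecreasing $q$-tuple, repeating an entry if necessary. Let $k_0$ be the power of two with $r\le k_0<2r$. Tile the tuples by cubes of side $k_0$, and split each cube recursively into $2^q$ cubes of half the side. Discard cubes without constraints, and order roots and siblings lexicographically. Place the constraints of each unit cube in a balanced binary tree.

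We call the resulting order of the leaves *dyadic*. The *density* of the constraints is $\rho=\min(1,c/n^q)$. Our main result follows.

**Theorem 8** *Algorithm 2 performs exact LogDet projections at amortized cost $O(\gamma)$, and von Neumann $\varepsilon$-projections at amortized cost $O(\gamma L+L^2)$, where $L=O(\log(\kappa/\varepsilon))$ and:*

*(a) $\gamma=r^{\tau-1}$ for any prescribed sequence of at least $r$ constraints;*

*(b) $\gamma=r^{\tau-2}/\rho$ for a cycle in dyadic order, if $q=2$ and $\rho\ge1/r$;*

*(c) $\gamma=\rho^{-(\tau-1)/(q-1)}$ for a cycle in dyadic order, if $q\ge3$ and $\rho\ge r^{1-q}$. When $q=\tau=3$, this value is multiplied by $\log(2r)$.*

**Proof** By Lemmas 4, 6 and 7, it suffices to show that $Nr^\tau+\sum_v|S_v|^\tau$ is $O(\gamma)$ per leaf.

For (a), cut the sequence into blocks of $r$ constraints, the last possibly shorter, and build a balanced binary tree on each. A block contributes
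$$r^\tau+\sum_{j\le\lceil\log_2r\rceil}2^j\big(q\lceil r/2^j\rceil\big)^\tau=O(r^\tau).$$

In the dyadic forest, the trees inside unit cubes contribute $O(c)$. A cube of side $k$ with $c'$ constraints has $|S_v|\le q\min(k,c')$, and there are $O((n/k)^q)$ cubes of that side. Since $\min(k,c')^\tau\le c'k^{\tau-1}$, together they contribute
$$O\big(\min\{ck^{\tau-1},\ n^qk^{\tau-q}\}\big). \tag{5}$$
Also $Nr^\tau=O(n^qk_0^{\tau-q})$ and $n^q\le c/\rho$.

For (b), sum the second bound in (5) over the powers of two $k\le k_0$. The total cost is $O(c+n^2r^{\tau-2})=O(cr^{\tau-2}/\rho)$.

For (c), let $k_*=\rho^{-1/(q-1)}$, which lies in $[1,r]$. Use the first bound for $k<k_*$ and the second for $k\ge k_*$. If $\tau<q$, both sums are geometric and are $O(ck_*^{\tau-1})$, because $n^q\le ck_*^{q-1}$. If $\tau=q$, the second sum has $O(\log(2r))$ equal terms. ■

The forest is built once, by sorting. The matrices on the recursion stack occupy $O(|Z|r^2+\log c\,|Z|)$ space, so the $n\times n$ kernel is never needed. The matrix $H$ and the dual variables are available after every pass.

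### 5.3 Convergence and Precision

For LogDet, the iterates are those of Kulis et al. for the chosen order, so convergence is unchanged. For von Neumann we must show that the errors do not accumulate. Let $\delta$ be the sum of $|\alpha|$ over a cycle, and stop after the first cycle with $\delta\le\varepsilon/\kappa$.

**Theorem 9** *The von Neumann algorithm stops within $1+8\kappa D^*/\varepsilon^2$ cycles. Its final iterate $X=e^H$ is the exact solution of (1) for right-hand sides $b'$ with $\|b'-b\|_\infty\le2\varepsilon$. If some positive definite matrix is feasible, then it stops within $O(\log(2/\varepsilon))$ cycles and $\|X-X^*\|=O(\varepsilon)$, with constants depending on the instance and on $\kappa$.*

The speedup also survives rounding.

**Proposition 10** *Let $\tau>\omega$, let $\kappa$ and $\varepsilon$ be powers of two, and let $B\ge\log_2(2nc\kappa/\varepsilon)$ be an integer. Suppose the entries of $G$, $H_0$, $C_i$ and $b$ are multiples of $2^{-B}$ of magnitude at most $2^B$. Then the von Neumann bounds of Theorem 8, multiplied by $B^{O(1)}$, hold for bit operations.*

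The proofs are in Appendices B and C.

## 6. Lower Bounds

We next show that the exponents in Theorem 8 cannot be lowered for exact LogDet projections. A *program* is a finite computation tree over the reals with arbitrary constants, the operations $+,-,\times,\div,\sqrt{\ }$, and sign tests. It may be tailored to $n$, $r$, the $S_i$, the $C_i$ and the order. Given a feasible input $(G,b)$ with $G$ of rank $r$, it must output only the parameters $\alpha$ of the first cycle. Let $\ell$ be the largest number of multiplications, divisions and square roots on any path.

We use the asymptotic sum inequality of Schönhage (1981) in the following form; see also Bürgisser et al. (1997, Chapters 15 and 20). *If $d\ge2$ and the direct sum of $N$ copies of the $d\times d$ matrix multiplication tensor is a limit of tensors of rank at most $R$, then $R\ge Nd^\omega$.*

The next lemma adapts arguments of Strassen (1973) and Baur and Strassen (1983).

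**Lemma 11** *Let $F$ be a vector-valued function that is analytic near a point $\xi$. Suppose its components agree with fixed linear combinations of the outputs on an open set $U$ whose closure contains $\xi$. Then:*

*(a) the family of quadratic Taylor terms of $F$ at $\xi$ is a limit of families, each lying in the span of $\ell$ products of two linear forms;*

*(b) the cubic Taylor term of each component is a limit of sums of $\ell$ products of three linear forms.*

**Proof** Every nonempty open subset of $U$ contains a ball on which the program follows one path, all its values are analytic, and each value vanishes either everywhere or nowhere. To find such a ball, follow the program and shrink the ball after each instruction. Expand all values at the center, and write $y_j$ for the term of degree $j$ of a value $y$.

Disregarding values that are identically zero, each nonlinear instruction is a relation $w=yz$. The new value is $w$, or it is $y$ with $z_0\ne0$, or it is $y=z$ with $y_0\neq0$. Associate with this instruction the product $\pi=y_1z_1$. We have
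$$w_2=y_0z_2+\pi+y_2z_0,\qquad w_3=y_0z_3+y_1z_2+y_2z_1+y_3z_0.$$
By induction, every quadratic term lies in the span of the products $\pi$, and every cubic term lies in the ideal they generate. This gives the required representations at the center. Now let the centers tend to $\xi$, and use the continuity of the Taylor coefficients of $F$. ■

**Theorem 12** *Consider exact LogDet projections.*

*(a) Let $r\ge5$. Take any set of distance constraints whose graph contains a forest with $m\ge r-1$ edges, in any order. Then $\ell=\Omega(mr^{\omega-1})$.*

*(b) Let $r\ge8$ be a power of two and let $n\ge2r$ be a multiple of $r$. There is a set of $\Theta(n^2)$ similarity constraints for which the dyadic order requires $\ell=\Omega(n^2r^{\omega-2})$.*

**Proof** (a) Let $d=\lfloor(r-1)/2\rfloor$ and $N=\lfloor m/2d\rfloor\ge1$. Keep the first $2dN$ forest edges. Give all other constraints right-hand sides so large that their parameters vanish near the inputs considered below. Every instance with $b>0$ is feasible. Since the kept edges form a forest, their vectors $z=g_j-g_l$ can be prescribed freely, with $G$ depending linearly on them.

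Write $P=X^{-1}$. A violated constraint performs
$$p=z^TP^{-1}z,\qquad\nu=-\alpha=1/b-1/p,\qquad P\leftarrow P+\nu zz^T. \tag{6}$$
Split $2d+1$ of the coordinates into blocks of sizes $1,d,d$, and divide the kept edges into $N$ consecutive groups of $2d$. Group $k$ consists of

- $d$ *loads*, with $z=(0,e_j,a_{kj})$ and $b=1/(k+1)$ for $1\le j\le d$, followed by
- $d$ *probes*, with $z=(1,x_{kl},y_{kl})$ and $b=1$ for $1\le l\le d$.

Let $\xi$ be the input with $a=x=y=0$. There (6) keeps $P$ diagonal and positive, with $\nu=1$ at loads and $\nu=0$ at probes. So (6) defines analytic functions of $(G,b)$ near $\xi$.

Changing the right-hand side of the $h$th probe to $1/(1+h\eta)$, for small $\eta>0$, makes every kept constraint strictly violated when it is visited. This persists when $G$ is perturbed into general position. Hence $\xi$ lies in the closure of an open set on which the program computes (6).

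We now expand (6) in $a,x,y$, modulo all products of two $a$-variables, two $x$-variables or two $y$-variables. We claim that at all times
$$P\equiv\begin{pmatrix}1+\sigma&0&0\\0&\Gamma&M\\0&M^T&I\end{pmatrix},\qquad\text{so that}\qquad P^{-1}\equiv\begin{pmatrix}1-\sigma&0&0\\0&\Gamma^{-1}&-\Gamma^{-1}M\\0&-M^T\Gamma^{-1}&I\end{pmatrix}.$$
Here $\Gamma=I+\sum e_je_j^T$ and $M=\sum e_ja_{kj}^T$, both summed over the loads so far. The quantity $\sigma$ is the sum of $\nu$ over the probes so far, and is congruent to a trilinear form in $(a,x,y)$.

A load in group $k$ has $p\equiv1/k$ and $\nu\equiv1$, which preserves the claim. At a probe in group $k$ we have $\Gamma=(k+1)I$. Writing $M_k$ for the current $M$, we get
$$\nu\equiv p-1\equiv-\sigma-\tfrac2{k+1}x_{kl}^TM_ky_{kl}.$$
This is trilinear, so its product with any variable is congruent to zero. Only the top left entry of $P$ changes, which proves the claim. The new value of $\sigma$ is congruent to $-\frac2{k+1}x_{kl}^TM_ky_{kl}$.

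Let $F$ be the sum of the values of $\sigma$ after each probe. It is a fixed linear combination of the outputs, and its trilinear part is
$$-\sum_{k=1}^N\frac2{k+1}\sum_{l=1}^dx_{kl}^TM_ky_{kl}.$$
The matrices $M_1,\dots,M_N$ arise from the $a$-variables by an invertible linear substitution. So this form is isomorphic to a direct sum of $N$ matrix multiplication tensors. The trilinear part of a product of three linear forms has rank at most six. Lemma 11(b) and Schönhage's inequality give $6\ell\ge Nd^\omega$.

(b) Let $d=r/4$, and fix $G$ to be a stack of $n/r$ identity matrices. Split the coordinates into consecutive blocks $I_0,\dots,I_3$ of size $d$. There are $N=\binom{n/r}2$ root squares strictly above the diagonal. In each of them, impose $X_{jl}\le b$ for all $(j,l)$ in $I_0\times I_1$, $I_0\times I_2$ and $I_1\times I_2$. The dyadic order visits these three blocks in the order listed. Let $P_k$ and $Q_k$ be the matrices of right-hand sides of the first two blocks in square $k$.

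Put $E=H+I$, so that $X=(I-E)^{-1}$ and initially $E=0$. A step adds $\alpha/2$ to $E_{jl}$ and $E_{lj}$ and changes nothing else. If the constraint is violated, the new entry is determined by $X_{jl}=b$. By the implicit function theorem, this recursion is analytic near the input where all right-hand sides vanish, and
$$E_{jl}=b-(E^2)_{jl}+\text{terms of degree at least three}.$$
For $(j,l)\in I_1\times I_2$ we have $(E^2)_{jl}=\sum_{i\in I_0}E_{ij}E_{il}$. So after square $k$, the quadratic term of $E_{jl}$ is $-(P_k^TQ_k)_{jl}$.

If all right-hand sides in square $k$ equal $-k\eta$, then $X_{jl}=-(k-1)\eta+O(\eta^2)$ just before each visit. For small $\eta>0$, every constraint is therefore strictly violated when visited. The positive definite matrix with unit diagonal and all other entries $-(N+1)\eta$ is strictly feasible. Hence Lemma 11(a) applies at $b=0$. The part of a product of two linear forms that is bilinear in the $P_k$ and the $Q_k$ has rank at most two, so $2\ell\ge Nd^\omega$. ■

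Part (a) matches the exponent in Theorem 8(a). At full rank, it also shows that every connected constraint graph needs $\Omega(n^\omega)$ operations per cycle in every order, which matches Theorem 8(b).

Taylor coefficients say nothing about inexact computations. For the von Neumann divergence we give a direct reduction instead.

**Proposition 13** *Let $n=r=4d$ be a power of two. The product of two $d\times d$ matrices with entries in $\{0,1\}$ can be read off from one dyadic cycle of von Neumann $\varepsilon$-projections, with $\kappa=O(1)$ and $\varepsilon=r^{-O(1)}$.*

**Proof** Let the matrices be $P^T$ and $Q$. Take $G=X_0=I$, $0<\beta\le1/(50r^3)$ with $\beta=\Theta(r^{-3})$, and $\varepsilon=\beta^3$. Impose equalities $X_{jl}=b$ on the three blocks of the preceding proof, with right-hand sides $\beta P$, $\beta Q$ and $0$. Inserting these entries into the identity gives a feasible matrix of divergence less than one.

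We claim that all entries of $H$ stay in $[-2\beta,2\beta]$. For any such $H$ we have $\|H\|\le2\beta r$, and so $|X_{jl}-H_{jl}|\le4\beta^2r^2$ for $j\ne l$. Setting the current entry to $2\beta$ therefore gives $f>\varepsilon$, and setting it to $-2\beta$ gives $f<-\varepsilon$. Since $f$ is increasing, the claim follows by induction. Each new entry is then within $5\beta^2r^2$ of its right-hand side.

For $(j,l)\in I_1\times I_2$ we obtain $|(H^2)_{jl}-\beta^2(P^TQ)_{jl}|\le4\beta^3r^3$. Expanding $e^H$ to second order gives
$$|H_{jl}+\tfrac12(H^2)_{jl}|\le\varepsilon+\|H\|^3\le9\beta^3r^3.$$
The parameter of this step is $\alpha=2H_{jl}$. Hence $-\alpha/\beta^2$ is within $22\beta r^3<1/2$ of the integer $(P^TQ)_{jl}$. ■

## 7. Discussion

We note some consequences of Theorem 8 and the limits of its scope.

### 7.1 Special Cases

At full rank, a LogDet cycle through all pairwise distances falls from $O(n^4)$ to $O(n^\tau)$ operations. At any rank, a cycle through all comparisons within triples falls from $O(n^3r^2)$ to $O(n^3)$, and Strassen's multiplication suffices for this. A cycle for the nearest correlation matrix falls from $O(nr^2)$ to $O(nr^{\tau-1})$. The von Neumann bounds are larger by a factor of at most $O(L^2)$.

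The LogDet step with slack variables (Kulis et al., 2009, Section 6.2.1; Davis et al., 2007) depends on $X$ only through $z^TXz$. It can therefore be used in line 1 of Algorithm 1 with the same bounds.

### 7.2 Limitations

The next $r$ constraints must be known in advance. This permits cyclic and random control, but excludes greedy selection and online data. Parts (b) and (c) of Theorem 8 fix the order, which may affect the number of cycles. Our bounds concern Bregman's method, and we do not claim that its total time beats that of every other solver for (1).

The LogDet algorithm is analyzed in exact arithmetic only. We report no experiments. The best exponents rely on impractical multiplication algorithms, although the gains for dense constraints already appear with classical multiplication.

## 8. Conclusions

Replacing explicit factorizations by postponed resolvent updates makes LogDet and von Neumann projections subquadratic in the rank. They become sublinear for dense pairs, and independent of the rank for dense triples. For exact LogDet projections in a prescribed sequence, the exponent is $\omega-1$. It remains open whether an order other than the dyadic one can beat the exponent $\omega-2$ for dense pairs when $r$ is much smaller than $n$.

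## Appendix A. Proof of Lemma 5

We use the following bound (Trefethen and Weideman, 2014, Theorem 5.1). Suppose $\psi$ is analytic in the strip $|\operatorname{Im}y|<a$ and tends to zero uniformly as $|y|\to\infty$ there. Suppose also that $\int|\psi|\le M$ along each horizontal line in the strip. Then $h\sum_{j\in\mathbb Z}\psi(jh)$ differs from $\int_{\mathbb R}\psi$ by at most $2M/(e^{2\pi a/h}-1)$.

Put $v=1+\mathrm iy$ and $\theta=\sqrt{-x/L}$. Cauchy's formula on the parabola $\zeta=Lv^2$ gives
$$e^x=\int_{\mathbb R}\psi(y)\,dy,\qquad\psi(y)=\frac{L\,v\,e^{Lv^2}}{\pi(Lv^2-x)}=\frac{e^{Lv^2}}{2\pi}\Big(\frac1{v+\mathrm i\theta}+\frac1{v-\mathrm i\theta}\Big).$$
For $y=s+\mathrm it$ with $|t|<1/2$, we have $1/2<\operatorname{Re}v<3/2$, and so $|\psi(y)|\le\frac2\pi e^{L(9/4-s^2)}$. We may thus take $a=1/2$ and $M=2e^{9L/4}/\sqrt\pi$. With $h=1/(2L)$, the error of the infinite sum is at most
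$$\frac{2M}{e^{2\pi L}-1}\le3e^{-4L}.$$
On the real line $|\psi(s)|\le\frac1\pi e^{L(1-s^2)}$. The terms with $|j|>4L$ therefore total at most
$$\frac2\pi\int_2^\infty e^{L(1-s^2)}ds\le e^{-3L}.$$
Finally, $h\psi(jh)=w_j/(\zeta_j-x)$ and $3e^{-4L}+e^{-3L}\le e^{-L}$. ■

## Appendix B. Proof of Theorem 9

By Lemma 2 and condition (iii), a cycle decreases $\Phi$ by at least $\varepsilon\delta/8$. For every cycle but the last, this exceeds $\varepsilon^2/(8\kappa)$. The first bound follows.

Let $(X,\nu)$ be the state at the end of any cycle, and put $\eta=\varepsilon+\kappa\delta$. By (4), the value of each constraint has moved by at most $\kappa\delta$ since its visit. Define $b_i'=\operatorname{tr}(A_iX)$ if constraint $i$ is an equality or $\nu_i\neq0$. Otherwise define $b_i'=\max(b_i,\operatorname{tr}(A_iX))$. Conditions (i) and (ii) give $\|b'-b\|_\infty\le\eta$, and $(X,\nu)$ satisfies the KKT conditions for $b'$. In the last cycle $\eta\le2\varepsilon$, which proves the second claim.

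For the remaining claims we follow the error-bound method of Luo and Tseng (1992). Suppose a positive definite matrix is feasible. Then $X^*\succ0$, since otherwise the objective would have derivative $-\infty$ from $X^*$ toward that matrix. By (2) and $D(X^*,X)\le D^*$, the iterates lie in a compact set of positive definite matrices that does not depend on $\varepsilon$. On this set, $D(Y,Y')$, $\|Y-Y'\|^2$ and $\|\log Y-\log Y'\|^2$ agree up to constant factors.

The optimal multipliers form a nonempty polyhedron. It is defined by the sign conditions together with $\sum_i\nu_i^*A_i=H_0-H^*$ and $s^T\nu^*=0$, where $H^*=\log X^*$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. So some optimal $\nu^*$ satisfies
$$\|\nu-\nu^*\|_1=O(\|H-H^*\|+\nu^Ts)=O(\sqrt\Phi),$$
where we used $\Phi\le D^*$.

Let $s'_i=b_i'-\operatorname{tr}(A_iX)$. Then $\nu^Ts'=0$ and $\nu^{*T}s'\ge0$, and
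$$D(X^*,X)+D(X,X^*)=\operatorname{tr}\big((H-H^*)(X-X^*)\big)=(\nu-\nu^*)^T(b-b')-\nu^Ts-\nu^{*T}s'.$$
Hence $\Phi\le\eta\|\nu-\nu^*\|_1$, and therefore $\Phi=O(\eta^2)$. In the last cycle this gives $\|X-X^*\|=O(\varepsilon)$.

In any other cycle $\eta<2\kappa\delta$, so the cycle ends with $\Phi=O(\delta^2)$. By Lemma 2 and $A_i\neq0$, it decreases $\Phi$ by $\Omega(\sum\alpha^2)=\Omega(\delta^2)$. Thus each such cycle shrinks $\Phi$ by a fixed factor less than one. Each also begins with $\Phi>\varepsilon^2/(8\kappa)$, so there are $O(\log(2/\varepsilon))$ of them. ■

## Appendix C. Proof of Proposition 10

We argue by induction over the leaves, assuming that all earlier steps were $\varepsilon$-projections.

Run the bisection of Lemma 6 on the multiples of $\varepsilon/(16\kappa)$. This spacing is less than $\varepsilon/(4e\kappa)$, so a short point and a long point are never adjacent in that order, and the search succeeds. All dual variables stay on this grid. Lemma 2 gives $\sum|\alpha|\le8\kappa/\varepsilon$ over the entire run. Hence $\nu$, $H$ and every $\Delta$ are stored exactly with $O(B)$ bits per entry. The poles, the weights and the quantities derived from the $W_\zeta$ are rounded.

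At every iterate, the resolvents at the poles in $Z$ have norm at most one. So the exact matrices $W$, $\Delta$ and
$$(I-\Delta W_{S'S'})^{-1}=I+\Delta W^+_{S'S'}$$
in (3) all have norm $2^{O(B)}$. Consequently, one application of (3) multiplies an error below a suitable threshold $2^{-O(B)}$ by at most $2^{O(B)}$.

The forests of Theorem 8 have bounded degree and depth $O(B)$. The matrices at a leaf thus come from freshly computed root matrices by $O(B)$ applications of (3). Working with $O(B^2)$ bits makes their error less than $2^{-KB}$, for any desired constant $K$.

For a trial step $\alpha\in J$, the poles $\Lambda+\zeta_j$ remain at distance at least one from the spectrum, and $|w_j|=2^{O(B)}$. So $\tilde f(\alpha)$ is computed to within $\varepsilon/16$. The total error is then at most $\varepsilon/8$, as Lemma 6 requires.

The proof of that lemma needs the membership test only to reject every $\alpha\notin J$ and to accept every $\alpha$ with $H+\alpha A\preceq(\Lambda-\frac12)I$. In the latter case, each eigenvalue of $I-\alpha CW_\Lambda$ is either $1$ or an eigenvalue of
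$$R^{1/2}(\Lambda I-H-\alpha A)R^{1/2}\succeq R/2.$$
Since $\|H\|=2^{O(B)}$, these eigenvalues exceed a known number $\mu=2^{-O(B)}<1$. Accepting when all computed elementary symmetric functions exceed $\mu^q/2$ therefore meets both requirements.

It remains to count bit operations. For $k\times k$ matrices whose norms and inverse norms are $2^{O(B)}$, inversion to $O(B^2)$ bits takes $k^\tau B^{O(1)}$ bit operations (Demmel et al., 2007). The same bound holds for products of matrices of norm $2^{O(B)}$. The count in Theorem 8 now applies. ■
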